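# Direct product theorems for differential privacy with arbitrary priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** How well the data can be guessed from the output of an $\epsilon$-differentially private mechanism depends on the user's prior. ElSalamouny, Chatzikokolakis and Palamidessi found the optimum for the binary gain and a region of priors, whenever their tight-constraints mechanism exists. In this paper we consider data made of $k$ independent parts on finite domains, with an arbitrary prior for each part.

When the parts are individual records, each with its own criterion for a successful guess, we prove that the set of successes under any $\epsilon$-differentially private mechanism is stochastically dominated by the one obtained by optimally randomising each record on its own. This gives the exact worst-case probability of every monotone goal of an attacker. When the parts are the results of queries on disjoint populations, separate randomisation can be exponentially far from optimal. We show that, for all queries and non-negative gains, the optimal expected product of the gains is nevertheless a product of the values of $k$ linear programs, up to a factor $1+e^{-\epsilon}$ which cannot be improved. Finally, for identical parts, we determine the optimal exponents of both tails of the average gain.

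## 1 Introduction

A statistical database is rarely consulted about a single fact. A health authority wants the number of cases in each of its districts, and an attacker wants to recover the records of many participants. Differential privacy [2] limits what either of them can learn, by requiring that a change in one record alters the probability of every output by a factor of at most $e^\epsilon$. To interpret this guarantee we need to know the largest *utility*, that is the largest expected gain, that it leaves to a user with a given prior.

For one counting query and monotone gains, Ghosh, Roughgarden and Sundararajan [3] showed that the geometric mechanism attains this optimum for every prior. Brenner and Nissim [4] showed that sums, histograms and bundles of counts have no such universal mechanism. ElSalamouny, Chatzikokolakis and Palamidessi [1] then considered the priors of the form $\boldsymbol\pi=\boldsymbol y\,\Phi$, where $\boldsymbol y\ge0$ and the matrix $\Phi$ encodes the privacy constraints. For these *$\epsilon$-regular* priors, the probability of guessing the query result is at most $\sum_i y_i$, and their *tight-constraints mechanism* attains this value if it exists. This refines the leakage bounds of [5, 6]. They left other priors and other gain functions to future work.

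We take up both questions, and ask how the answer behaves when the data consist of many independent parts. The usual way to treat disjoint populations is parallel composition [7]: each one receives its own mechanism, with the whole budget $\epsilon$. However, a curator who sees all the data has many more mechanisms at her disposal. Can she make the guesses succeed *together* more often than separate mechanisms do?

For individual records this question underlies privacy auditing. Steinke, Nasr and Jagielski [8] proved that, for independent fair bits, the number of correct guesses is dominated by that of randomised response. Swanberg et al. [9] treated general product priors and success criteria, and showed their bound to be tight for randomised response when the prior is close to uniform. These bounds hold conditionally on the output, and for non-uniform priors they depend on the guesses made. Maximising over the guesses gives a bound valid for all mechanisms, but it can be very loose. Suppose that each of 1000 people is healthy with probability $0.9$, independently, and that $\epsilon=1$. That bound allows an attacker to guess the status of 950 of them with probability above $0.9$. We will see that the true worst case is below $10^{-7}$, and that for independent records the curator never has an advantage.

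For queries the answer is different. Suppose that a million disjoint groups of 20 people are counted, that each count is 0 or 20 with equal probability, and again that $\epsilon=1$. With separate mechanisms, including the geometric one, all the counts are guessed correctly with probability below $2\cdot10^{-10}$. A joint mechanism achieves more than $0.72$.

Both phenomena are explained by the vector $\boldsymbol y$ of [1]. We extend it to all priors and gains, under the name of *certificate*. Certificates can be multiplied when $\boldsymbol y\ge0$, and they control the whole pattern of successes when $0\le\boldsymbol y\le\boldsymbol\pi$.

Some of our tools have precedents elsewhere. Bounding a repeated game by a multiplicative relaxation is the method of Feige and Lovász [10]. Our partial mechanisms are analogous to the sub-no-signalling strategies of Lancien and Winter [11], which Holmgren and Yang [12] convert into proper strategies at a constant loss. The distance-discounted maximum in the proof of Theorem 5 is of the kind used in [13, 14].

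**Contribution.** All domains are finite, privacy is pure unless stated otherwise, and the parts are independent under the prior.

- For arbitrary queries, priors and non-negative gains, we determine the optimal expected product of $k$ gains within a factor $1+e^{-\epsilon}$, whatever $k$ is (Theorem 1). The factor is the best possible. The case $k=1$ gives the worst-case min-entropy leakage of every prior within one bit.
- For records with arbitrary priors and arbitrary $\{0,1\}$-valued gains, we prove that one mechanism, which randomises the records separately, is exactly optimal for all monotone functions of the successes (Theorem 3).
- For $k$ copies of an arbitrary query, prior and gain, we find the exact exponent of the largest probability of a high average gain (Theorem 4), and of the smallest probability of a low one (Theorem 5).
- For counts that must be guessed within a given tolerance, we characterise the priors for which separate geometric noise is optimal for every $k$ (Theorem 6).

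**Plan of the paper.** Section 2 fixes the model and Section 3 introduces certificates. Section 4 proves the direct product theorem. Section 5 gives conditions under which separate mechanisms are exactly optimal, and Section 6 computes the exponents in general. Section 7 treats counting queries and Section 8 concludes. The proofs not given in the body are in the appendix.

## 2 Preliminaries

### 2.1 Differential privacy

We fix $\epsilon>0$ and write $\alpha=e^{-\epsilon}$. The secret ranges over the nodes $\mathcal R$ of a finite connected graph $G$, with adjacency $\sim$ and distance $d$.

**Definition 1 (mechanism).** *A column vector $\boldsymbol f\ge0$ indexed by $\mathcal R$ is* private *if $f_i\le e^\epsilon f_h$ whenever $i\sim h$. A* mechanism *is a stochastic matrix $X=(x_{io})$ whose columns are private.*

If $G$ is the graph of databases, where neighbours differ in one record, these are all the $\epsilon$-differentially private mechanisms with finitely many outputs. If $G$ is the graph of a query, where neighbours are the results of neighbouring databases, they are the oblivious ones [1, Lemma 1]. Note that non-negative combinations of private vectors are private.

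The *privacy-constraints matrix* $\Phi$ has entries $\phi_{ih}=\alpha^{d(i,h)}$. Its columns are private, and every private vector satisfies $f_i\ge\phi_{ih}f_h$. Following [1], a row vector is *$\epsilon$-regular* if it equals $\boldsymbol y\,\Phi$ for some $\boldsymbol y\ge0$. A *tight-constraints mechanism* has entries $\phi_{io}z_o$, where $\boldsymbol z\ge0$ and $\Phi\boldsymbol z=\mathbf 1$.

### 2.2 Utility model

A *task* $T=(G,\boldsymbol\pi,g)$ consists of a graph, a prior on its nodes, and a gain function $g:\mathcal R\times\mathcal W\to[0,\infty)$, where $\mathcal W$ is a finite set of guesses. Remapping outputs to guesses preserves privacy, so we may assume that the mechanism outputs the guess itself. The optimal utility is then

$$\mathcal U(T)=\max_X\ \sum_{i,w}\pi_i\,x_{iw}\,g(i,w).\tag{1}$$

The *binary* gain has $\mathcal W=\mathcal R$, and is 1 if $w=i$ and 0 otherwise.

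**Definition 2 (product).** *The product of tasks $T_j=(G_j,\boldsymbol\pi^j,g_j)$, $j=1,\dots,k$, has the product prior and the gain $\prod_j g_j(i_j,w_j)$. Two tuples are adjacent in its graph if they are adjacent in one coordinate and equal in the others.*

This is the graph of $k$ queries on disjoint populations. Non-oblivious mechanisms are covered by letting $G_j$ be the graph of databases of the $j$th population. In particular, a product of complete graphs is the graph of databases with $k$ records.

We write $V_j$ and $W_j$ for the $j$th secret and guess. A mechanism on the product is *separate* if it applies a mechanism to each coordinate independently. The posterior is then a product as well, so the best utility of a separate mechanism is $\prod_j\mathcal U(T_j)$, even if its outputs are remapped jointly.

## 3 Certificates

The bound of [1] uses the equation $\boldsymbol\pi=\boldsymbol y\,\Phi$ only to compare two linear functions of a column of the mechanism. We take this comparison as a definition.

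**Definition 3 (certificate).** *A real row vector $\boldsymbol y$ is a* certificate *for $T$ if, for every guess $w$ and every private vector $\boldsymbol f$,*

$$\sum_i\pi_i\,g(i,w)\,f_i\ \le\ \boldsymbol y\boldsymbol f.\tag{2}$$

*Its* value *is $\boldsymbol y\mathbf 1=\sum_iy_i$. We denote by $\mathcal B(T)$ the least value of a non-negative certificate.*

On the side of mechanisms, the condition $\boldsymbol y\ge0$ corresponds to allowing some probability to be missing.

**Definition 4 (partial mechanism).** *A* partial mechanism *is a matrix with private columns whose rows sum to at most 1. Its utility is given by the sum in (1).*

**Proposition 1 (duality).** *$\mathcal U(T)$ is the least value of a certificate, and $\mathcal B(T)$ is the largest utility of a partial mechanism. For the binary gain, a vector $\boldsymbol y\ge0$ is a certificate iff $\boldsymbol y\,\Phi\ge\boldsymbol\pi$, and*

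$$\mathcal B(T)=\min\{\boldsymbol y\mathbf 1:\boldsymbol y\ge0,\ \boldsymbol y\,\Phi\ge\boldsymbol\pi\}=\max\{\boldsymbol\pi\boldsymbol z:\boldsymbol z\ge0,\ \Phi\boldsymbol z\le\mathbf 1\}.\tag{3}$$

Thus, for the binary gain, $\mathcal B$ is the bound of [1] applied to the best regular vector lying above the prior. The interest of non-negative certificates comes from the following property.

**Lemma 1 (multiplicativity).** *$\mathcal B(T\times T')=\mathcal B(T)\,\mathcal B(T')$ for all tasks $T,T'$.*

If the gain is binary, the prior is uniform and a tight-constraints mechanism exists, then $|\mathcal R|\,\mathcal B(T)=\sum_oz_o$ is the *magnitude* of the metric space $(\mathcal R,\epsilon d)$ in the sense of Leinster [15]. In this case Lemma 1 is his product formula.

## 4 Bounds for utility and min-entropy leakage

### 4.1 Utility

Dividing each row of a partial mechanism by its sum may double $\epsilon$. We can instead keep $\epsilon$ and give up a fixed fraction of the probability.

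**Lemma 2 (completion).** *For every partial mechanism $F$ there is a mechanism $X$ with $X\ge F/(1+\alpha)$ entrywise.*

*Proof.* The vector $\boldsymbol s$ of row sums of $F$ is private and at most $\mathbf 1$. Let $\boldsymbol r=\mathbf 1-\boldsymbol s/(1+\alpha)$. For $i\sim h$ we have $s_i\ge\alpha s_h$, and so

$$(1+\alpha)(r_h-\alpha r_i)=1-\alpha^2-(s_h-\alpha s_i)\ \ge\ (1-\alpha^2)(1-s_h)\ \ge\ 0.$$

Hence $\boldsymbol r$ is private. Adding it to any one column of $F/(1+\alpha)$ gives $X$. □

The loss does not depend on the graph. On a product it is therefore paid only once.

**Theorem 1 (direct product).** *For all $k\ge1$ and all tasks $T_1,\dots,T_k$,*

$$\frac1{1+e^{-\epsilon}}\prod_{j=1}^k\mathcal B(T_j)\ \le\ \mathcal U(T_1\times\dots\times T_k)\ \le\ \prod_{j=1}^k\mathcal B(T_j).$$

*For every $\epsilon$, the constant $1+e^{-\epsilon}$ is the best possible, even for the binary gain.*

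*Proof.* Proposition 1 and Lemma 2 give $\mathcal B(T)/(1+\alpha)\le\mathcal U(T)\le\mathcal B(T)$ for every task. Apply this to the product and use Lemma 1. The last claim follows from Proposition 3 in Section 7. □

In particular $\mathcal U(T^k)^{1/k}\to\mathcal B(T)$, and there are only two possibilities. If $\mathcal B(T)=\mathcal U(T)$, then a separate mechanism is exactly optimal for every $T^k$. Otherwise, separate mechanisms lose a factor exponential in $k$.

### 4.2 Min-entropy leakage

The min-entropy leakage of $X$ is $\mathcal L(X,\boldsymbol\pi)=\log_2\big(\sum_o\max_i\pi_ix_{io}\big/\max_i\pi_i\big)$. Its maximum over $X$ is $\log_2(\mathcal U(T)/\max_i\pi_i)$, where $T$ has the binary gain. We obtain the following from the case $k=1$.

**Corollary 1.** *For every graph and every prior, with $\mathcal B(T)$ given by (3),*

$$0\ \le\ \log_2\frac{\mathcal B(T)}{\max_i\pi_i}-\max_X\mathcal L(X,\boldsymbol\pi)\ \le\ \log_2(1+e^{-\epsilon})\ <\ 1.$$

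A mechanism within this margin is obtained by completing the matrix $(\phi_{io}z_o)$, where $\boldsymbol z$ solves (3). Unlike the tight-constraints mechanism, it always exists.

## 5 Optimality of separate mechanisms

In this section the gains take values in $\{0,1\}$, so that they express a criterion of success, such as being correct or being close. The *success pattern* is the vector $\omega$ with $\omega_j=g_j(V_j,W_j)$. A function $\psi:\{0,1\}^k\to\mathbb R$ is *monotone* if it is non-decreasing in each coordinate. Examples are the indicators of "at least $t$ successes" and of "a success in every household".

**Theorem 2 (domination).** *Suppose that each $T_j$ has a $\{0,1\}$-valued gain and a certificate $\boldsymbol y^j$ of value $p_j$ with $0\le\boldsymbol y^j\le\boldsymbol\pi^j$. Let $\beta_1,\dots,\beta_k$ be independent bits with $P(\beta_j=1)=p_j$. Then, for every mechanism on the product and every monotone $\psi$,*

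$$\mathbf E\,\psi(\omega)\ \le\ \mathbf E\,\psi(\beta).\tag{4}$$

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Write $\boldsymbol\pi,g,\boldsymbol y$ for the prior, gain and certificate of $T_k$. Let $\omega',\beta'$ be the first $k-1$ coordinates of $\omega,\beta$, and let $\psi_t=\psi(\cdot,t)$ for $t=0,1$. Define column vectors by

$$a^t_i=\mathbf E\big[\psi_t(\omega')\mid V_k=i\big],\qquad f^w_i=\mathbf E\big[(\psi_1-\psi_0)(\omega')\,1_{\{W_k=w\}}\mid V_k=i\big].$$

Here conditioning means that the last secret is set to $i$ and the others are drawn from their priors, which makes sense also if $\pi_i=0$.

The number $f^w_i$ is a combination of the entries $x_{(v',i),(w',w)}$ of the mechanism. Its coefficients do not depend on $i$, and they are non-negative because $\psi_1\ge\psi_0$. So $\boldsymbol f^w$ is private. Also $\sum_w\boldsymbol f^w=\boldsymbol a^1-\boldsymbol a^0$. Since $\psi(\omega)=\psi_0(\omega')+\omega_k(\psi_1-\psi_0)(\omega')$, inequality (2) gives

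$$\mathbf E\,\psi(\omega)=\boldsymbol\pi\boldsymbol a^0+\sum_w\sum_i\pi_i\,g(i,w)f^w_i\ \le\ (\boldsymbol\pi-\boldsymbol y)\,\boldsymbol a^0+\boldsymbol y\,\boldsymbol a^1.\tag{5}$$

Fixing $V_k=i$ and discarding $W_k$ leaves a mechanism for the first $k-1$ tasks. By induction, $a^t_i\le\mathbf E\,\psi_t(\beta')$ for all $i$. The vectors $\boldsymbol\pi-\boldsymbol y$ and $\boldsymbol y$ are non-negative, with sums $1-p_k$ and $p_k$. The right side of (5) is therefore at most $(1-p_k)\mathbf E\,\psi_0(\beta')+p_k\mathbf E\,\psi_1(\beta')=\mathbf E\,\psi(\beta)$. □

### 5.1 Independent records

The bound (4) is attained by a separate mechanism whenever $p_j=\mathcal U(T_j)$ for all $j$. For a single record, whose graph is complete, this can always be arranged.

**Lemma 3.** *If $G$ is complete and $0\le g\le1$, then for every prior there is a certificate of value $\mathcal U(T)$ with $0\le\boldsymbol y\le\boldsymbol\pi$.*

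Together with Theorem 2 this proves the following.

**Theorem 3 (independent records).** *Let a database consist of $k$ independent records, each with an arbitrary prior on a finite set and an arbitrary $\{0,1\}$-valued gain. Let $p_j$ be the optimal utility for the $j$th record alone. Then (4) holds for every $\epsilon$-differentially private mechanism on databases, every way of guessing from its output, and every monotone $\psi$. One separate mechanism attains equality for all $\psi$ simultaneously.*

When the goal is to recover the records exactly, $p_j$ has a closed form. It is attained by randomised response restricted to the most likely values, a type of mechanism studied for a single record in [16].

**Proposition 2 (exact recovery).** *For a complete graph, the binary gain and a prior with $\pi_1\ge\pi_2\ge\cdots$, the optimal utility is*

$$p=\max_{m\ge1}\ \frac{\pi_1+\dots+\pi_m}{1+(m-1)\,e^{-\epsilon}}.\tag{6}$$

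*If all the gains in Theorem 3 are binary and $0\le\psi\le1$, then (4) holds also for $(\epsilon,\delta)$-differentially private mechanisms, with $k\delta$ added to its right side.*

In the first example of the introduction, (6) gives $p=0.9$. The number of correct guesses is thus dominated by a binomial variable with parameters 1000 and $0.9$, and the Chernoff bound gives the figure stated there.

*Example 1.* By Theorem 3, the largest min-entropy leakage about a database with a product prior is exactly $\sum_j\log_2(p_j/\max_i\pi^j_i)$, for every $\epsilon$. Consider the five records with prior $(0.3,0.27,0.23,0.2)$ of [1, Example 3]. At $\epsilon=0.5$ the maximum in (6) is at $m=3$, and the leakage is about $1.345$ bits. This exceeds the bound $1.2$ reported there, where the prior is taken to be regular for $0.48\le\epsilon\le1$. In fact it is regular iff $0.2\ge\alpha/(1+3\alpha)$, that is iff $\epsilon\ge\ln2$.

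### 5.2 $\epsilon$-Regular priors

On a product graph, Theorem 2 also extends the optimality result of [1] beyond the binary gain, on the same region of priors. The parts may here be correlated.

**Corollary 2.** *Suppose that each $G_j$ has a tight-constraints mechanism $X_j$, and let $\omega_j=1$ iff $W_j=V_j$. For every $\epsilon$-regular prior on the product graph and every monotone $\psi$, applying the $X_j$ separately maximises $\mathbf E\,\psi(\omega)$.*

## 6 Exponents of the average gain

We return to an arbitrary task $T$, for which separate mechanisms need not be optimal. We take $k$ independent copies of it and study the average gain $\bar g=\frac1k\sum_jg(V_j,W_j)$. Let $S$ be the support of $\boldsymbol\pi$, and put

$$\tau_0=\max_w\min_{i\in S}g(i,w),\qquad\tau_1=\max_w\max_{i\in S}g(i,w).$$

A constant guess ensures $\bar g\ge\tau_0$, and $\bar g$ never exceeds $\tau_1$.

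### 6.1 The probability of a high gain

The upper tail measures the risk that an attacker does unusually well. For $\theta\ge0$ define

$$\Lambda(\theta)=\ln\mathcal B(G,\boldsymbol\pi,e^{\theta g}),\qquad I^+(\tau)=\sup_{\theta\ge0}\big(\theta\tau-\Lambda(\theta)\big).$$

**Theorem 4 (upper tail).** *For every task and every $\tau<\tau_1$ there is a constant $C$ such that, for all $k$,*

$$e^{-kI^+(\tau)-C\sqrt k}\ \le\ \max\ P(\bar g\ge\tau)\ \le\ e^{-kI^+(\tau)},$$

*where the maximum is over all mechanisms on the $k$-fold product.*

### 6.2 The probability of a low gain

The lower tail measures the risk that a legitimate user does unusually badly. Lemma 2 is of no help here, since it may fail with constant probability, and the exponent has a different form.

We write $H$ for Shannon entropy and $D$ for Kullback–Leibler divergence, in nats, and $P_V$ for the law of $V$. For random variables $V\in S$, $V'\in\mathcal R$ and $W\in\mathcal W$, let

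$$c(V,V',W)=D(P_V\,\|\,\boldsymbol\pi)+H(W|V')-H(W|V)+\epsilon\,\mathbf E\,d(V,V').$$

For a distribution $Q$ on $\mathcal R\times\mathcal W$, let $J(Q)$ be the minimum of $c$ subject to $(V',W)\sim Q$ and $\mathbf E\,g(V,W)\le\tau$. For a prior $\boldsymbol\sigma$ and a mechanism $X$ from $\mathcal R$ to $\mathcal W$, let $\boldsymbol\sigma\circ X$ be the joint distribution $(\sigma_ix_{iw})$. Define

$$I^-(\tau)=\min_{\boldsymbol\sigma}\ \max_X\ J(\boldsymbol\sigma\circ X).$$

**Theorem 5 (lower tail).** *For every task and every $\tau>\tau_0$,*

$$\min\ P(\bar g\le\tau)=e^{-kI^-(\tau)+o(k)},$$

*where the minimum is over all mechanisms on the $k$-fold product.*

The mechanism in the proof behaves on typical outputs like a separate one, chosen according to the empirical distribution of the secrets. Away from these outputs, its probabilities decrease almost as fast as the privacy constraints allow. The benefit can be read from the following identity, obtained by expanding the entropies when $(V',W)\sim\boldsymbol\sigma\circ X$:

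$$c(V,V',W)=D(P_{VW}\,\|\,\boldsymbol\pi\circ X)+\mathbf E\Big[\epsilon\,d(V,V')-\ln\frac{x_{V'W}}{x_{VW}}\Big].\tag{7}$$

The first term is the exponent for $X$ applied separately. The second is the expected slack of the privacy constraints, and is non-negative.

*Example 2.* Two people each choose one of $N>1+e^\epsilon$ options, and the query returns their common choice, or "none". Its graph is a star. Take the binary gain and the uniform prior on the leaves, and let $u=e^\epsilon/N$. Let $X$ report a uniform leaf from the centre. From a leaf, let it report that leaf with probability $u$, and each other leaf with probability $(1-u)/(N-1)>\alpha/N$. The vector with mass $u$ at the centre is a certificate, so $\mathcal U=\mathcal B=u$.

For $0<\tau<u$, the best exponent of a separate mechanism is the binomial one, $D(\tau\|u)$. By data processing, the first term of (7) is at least $D(\tau\|u)$. The second vanishes only if $V=V'$ almost surely, which would give $\mathbf E\,g(V,W)=u>\tau$. By compactness, $I^-(\tau)>D(\tau\|u)$. So the condition $\boldsymbol y\le\boldsymbol\pi$ cannot be dropped from Theorem 2.

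## 7 Case-study: counting queries

The graph of a counting query is the path $0,1,\dots,n$. Its tight-constraints mechanism is the truncated geometric mechanism. We use the theorem of [3]: for every prior, and every gain that is a non-increasing function of $|i-w|$, some remap of this mechanism attains $\mathcal U(T)$.

Let a guess be successful if it is within $r$ of the true count, and define the row vector $\hat{\boldsymbol\pi}$ by

$$\hat\pi_o=\max_w\sum_{i:\,|i-w|\le r}\pi_i\,\alpha^{|i-o|}.$$

Regularity of this vector decides exactly whether the optimality of geometric noise survives parallel composition.

**Theorem 6 (counting queries).** *Consider $k$ independent copies of this task, with any prior and any $r\ge0$.*

1. *If $\hat{\boldsymbol\pi}$ is $\epsilon$-regular, then separate geometric mechanisms, each optimally remapped, maximise $\mathbf E\,\psi(\omega)$ for every $k$ and every monotone $\psi$.*
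2. *Otherwise, under every separate mechanism, the probability that all guesses succeed is smaller than the optimum by a factor exponential in $k$.*

For an instance of the second case, let $T_n$ have $r=0$ and the prior $\pi_0=\pi_n=1/2$, with $n\ge2$ even. Remapping the geometric mechanism to the nearer endpoint gives $\mathcal U(T_n)$. Vectors supported on $\{0,n\}$, with equal entries there, solve both programs in (3). We find

$$\mathcal U(T_n)=1-\tfrac12\alpha^{n/2},\qquad\mathcal B(T_n)=\frac1{1+\alpha^n}.$$

Thus, apart from the single factor $1+\alpha$, the joint mechanism has an error per count of the order that separate mechanisms reach with *twice* the privacy budget. Taking $n=20$, $\epsilon=1$ and $k=10^6$ gives the second example of the introduction. The same tasks show, on letting $n\to\infty$, that the constant in Theorem 1 is sharp.

**Proposition 3.** $\displaystyle\limsup_{k\to\infty}\ \frac{\mathcal U(T_n^k)}{\mathcal B(T_n)^k}\ \le\ \frac{1+\alpha^n}{1+\alpha}$.

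## 8 Conclusion and future work

The vector that defines a regular prior in [1] has a counterpart for every prior and every gain. Its non-negative version determines the optimal utility within a sharp constant factor, and is exactly multiplicative. For independent records and $\{0,1\}$-valued gains it yields the exact worst-case law of an attacker's successes. For general queries a joint mechanism can be exponentially better than separate ones, and we have found the optimal exponents of both tails.

Two questions remain open. First, a certificate of value $\mathcal U(T)$ between $0$ and $\boldsymbol\pi$ suffices for separate mechanisms to be optimal for all monotone goals. We have shown it to be necessary for counting queries, but not in general. Second, our extension to $(\epsilon,\delta)$-differential privacy covers only exact recovery, and we do not claim that its term $k\delta$ is tight.

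## Appendix

## A Proofs

**Proof of Proposition 1:**

The private vectors form a polyhedral cone. Put $\mu^w_i=\pi_i\,g(i,w)$. Then $\mathcal U(T)$ is the value of the feasible and bounded linear program that maximises $\sum_w\boldsymbol\mu^w\boldsymbol f^w$ over private vectors with $\sum_w\boldsymbol f^w=\mathbf 1$. Its Lagrangian is

$$\boldsymbol y\mathbf 1+\sum_w(\boldsymbol\mu^w-\boldsymbol y)\,\boldsymbol f^w.\tag{8}$$

The supremum of (8) over private vectors is $\boldsymbol y\mathbf 1$ if $\boldsymbol y$ is a certificate, and infinite otherwise. Linear programming duality gives the first claim. Relaxing the constraint to $\sum_w\boldsymbol f^w\le\mathbf 1$ restricts the multipliers to $\boldsymbol y\ge0$, which gives the second.

For the binary gain, (2) reads $\pi_wf_w\le\boldsymbol y\boldsymbol f$. Taking for $\boldsymbol f$ the column $w$ of $\Phi$ gives $\pi_w\le(\boldsymbol y\Phi)_w$. Conversely, this inequality and $\boldsymbol y\ge0$ give $\boldsymbol y\boldsymbol f\ge\sum_iy_i\phi_{iw}f_w\ge\pi_wf_w$. The two programs in (3) are dual to each other. □

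**Proof of Lemma 1:**

The Kronecker product of two partial mechanisms is a partial mechanism on the product graph, and utilities multiply. So $\mathcal B(T\times T')\ge\mathcal B(T)\mathcal B(T')$.

Conversely, let $\boldsymbol y,\boldsymbol y'$ be non-negative certificates. A private vector $\boldsymbol f$ on the product is private in each coordinate when the other is fixed. Applying (2) once in each coordinate,

$$\sum_i\pi_ig(i,w)\sum_h\pi'_hg'(h,w')f_{ih}\ \le\ \sum_hy'_h\sum_i\pi_ig(i,w)f_{ih}\ \le\ \sum_{i,h}y_iy'_hf_{ih}.$$

The first step uses $g\ge0$ and the second uses $\boldsymbol y'\ge0$. Hence $(y_iy'_h)$ is a non-negative certificate for $T\times T'$. □

**Proof of Lemma 3:**

Since $g\le1$, the prior is itself a certificate, so the constraints $0\le\boldsymbol y\le\boldsymbol\pi$ are feasible. Minimise (8) over this box. By linear programming duality, the least value of a certificate in the box is

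$$\max_F\ \Big(\sum_{i,w}\pi_if_{iw}\,g(i,w)-\sum_i\pi_i\,(s_i-1)_+\Big),\tag{9}$$

where $F$ ranges over all matrices with private columns and $s_i$ is the sum of row $i$. We must show that (9) is at most $\mathcal U(T)$.

Given $F$, let $m_w$ and $M_w$ be the least and the largest entry of column $w$. As $G$ is complete, $M_w\le e^\epsilon m_w$. We construct a mechanism $X$ as follows.

- If $\sum_wM_w<1$, let all rows of $X$ equal one probability vector lying above $(M_w)$.
- If $\sum_wm_w>1$, let all rows of $X$ equal one probability vector lying below $(m_w)$.
- Otherwise, move each row of $F$ with $s_i<1$ along a segment towards $(M_w)$, and each row with $s_i>1$ towards $(m_w)$, until its sum is 1. Column $w$ stays within $[m_w,M_w]$, so it remains private.

In all cases a row with $s_i\le1$ is only raised. A row with $s_i>1$ is only lowered, by a total of $s_i-1$, which reduces the utility by at most $\pi_i(s_i-1)$. So the utility of $X$ is at least the expression in (9). □

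**Proof of Proposition 2:**

Let $m$ attain the maximum in (6). On an input $i\le m$, report $w\le m$ with probability $\phi_{iw}/(1+(m-1)\alpha)$. On other inputs, report a uniform $w\le m$. This is a mechanism, and its utility is $p$.

For the upper bound, put $y_i=(\pi_i-\alpha p)_+/(1-\alpha)$. By (6),

$$\sum_i(\pi_i-\alpha p)_+=\max_m\,(\pi_1+\dots+\pi_m-m\alpha p)=(1-\alpha)p.$$

So $\boldsymbol y\mathbf 1=p$ and $(\boldsymbol y\Phi)_i=(1-\alpha)y_i+\alpha p\ge\pi_i$, and $\boldsymbol y$ is a certificate. Also $\boldsymbol y\le\boldsymbol\pi$, because $\pi_i\le p$.

Now repeat the proof of Theorem 2 for an $(\epsilon,\delta)$-differentially private mechanism. For fixed values of the other records, $f^w_i$ is the expectation of a $[0,1]$-valued function of the output. Averaging over these values gives $f^w_w\le e^\epsilon f^w_i+\delta$. Let $\lambda_{iw}=\pi_wy_i\phi_{iw}/(\boldsymbol y\Phi)_w$, so that $\sum_i\lambda_{iw}=\pi_w$ and $\lambda_{iw}\le y_i\phi_{iw}$. Then

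$$\pi_wf^w_w=\sum_i\lambda_{iw}f^w_w\ \le\ \boldsymbol y\boldsymbol f^w+\pi_w\delta.$$

Thus (5) holds with $\delta$ added, and the induction adds $k\delta$ in total. □

**Proof of Corollary 2:**

Let $\boldsymbol\pi=\boldsymbol y\Phi$ be a regular prior on one factor. Then $\boldsymbol y$ is a certificate, and $0\le\boldsymbol y\le\boldsymbol\pi$ since $\phi_{ii}=1$. The tight-constraints mechanism succeeds with probability $\boldsymbol\pi\boldsymbol z=\boldsymbol y\Phi\boldsymbol z=\boldsymbol y\mathbf 1$. By Theorem 2, the claim holds for every product of regular priors.

The privacy-constraints matrix of the product graph is the Kronecker product of those of the factors. Its normalised rows are therefore products of regular priors, and every regular prior is a convex combination of these rows. For a fixed mechanism $\mathbf E\,\psi(\omega)$ is linear in the prior, so the claim follows. □

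**Proof of Theorem 4:**

Let $Z=k\bar g$. By Theorem 1, $\mathbf E\,e^{\theta Z}\le e^{k\Lambda(\theta)}$ for every mechanism. Markov's inequality gives the upper bound.

The partial mechanisms form a polytope. So $\Lambda$ is the maximum, over its finitely many non-zero vertices $F$, of the smooth convex functions

$$\Lambda_F(\theta)=\ln\sum_{i,w}\pi_if_{iw}\,e^{\theta g(i,w)}.$$

A constant guess shows that $\Lambda(\theta)\ge\theta\tau_1-O(1)$. Hence the supremum defining $I^+(\tau)$ is attained, at some $\theta\ge0$ which we now fix. Call $F$ *active* if $\Lambda_F(\theta)=\Lambda(\theta)$.

By optimality of $\theta$, some active $F$ has $\Lambda_F'(\theta)\ge\tau$. If $\theta=0$, use $F$ in every coordinate. If $\theta>0$, there is also an active $F^*$ with $\Lambda'_{F^*}(\theta)\le\tau$. In that case use $F$ in $m$ coordinates and $F^*$ in the others, where $m\ge0$ is the least integer with $m\Lambda_F'(\theta)+(k-m)\Lambda'_{F^*}(\theta)\ge k\tau$. Complete the resulting partial mechanism by Lemma 2.

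Let $\tilde P$ make the pairs $(V_j,W_j)$ independent, with law $\pi_if_{iw}e^{\theta g(i,w)-\Lambda(\theta)}$, where $f_{iw}$ are the entries of the matrix used in coordinate $j$. The completed mechanism satisfies

$$P(Z\ge k\tau)\ \ge\ \frac{e^{k\Lambda(\theta)}}{1+\alpha}\ \tilde{\mathbf E}\big[e^{-\theta Z}\,1_{\{Z\ge k\tau\}}\big].$$

The mean $\mu=\tilde{\mathbf E}Z$ satisfies $\mu\ge k\tau$ and $\theta(\mu-k\tau)=O(1)$. Under $\tilde P$, the variable $Z$ is the sum of at most two independent sums of bounded i.i.d. variables. Each of these lies between its mean and its mean plus $O(\sqrt k)$ with probability bounded away from zero, by the central limit theorem, or trivially if its variance is zero. So $\tilde P(\mu\le Z\le\mu+O(\sqrt k))$ is bounded away from zero, and the lower bound follows. □

**Proof of Theorem 5:**

We use the method of types [17, Chapter 2]. The *type* of a tuple of sequences of length $k$ is their joint empirical distribution, and there are polynomially many types. If $(v,w)$ has the type of $(V,W)$, then:

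- the type of $v$ is shared by $e^{kH(V)+O(\ln k)}$ sequences, each of prior probability $e^{-k(H(V)+D(P_V\|\boldsymbol\pi))}$;
- there are $e^{kH(W|V)+O(\ln k)}$ sequences $\tilde w$ such that $(v,\tilde w)$ has the type of $(v,w)$.

We write $M(w|v)$ for the entries of a mechanism on the product, and call it *symmetric* if they depend only on the type of $(v,w)$.

*Continuity.* The cost $c$ is a continuous function of the joint law, so $J$ is lower semicontinuous by compactness. Take a minimiser for $Q$, described by the conditional law $K$ of $V$ given $(V',W)$. Mix $K$ with a small multiple of the rule that picks $V\in S$ to minimise $g(V,W)$. Since $\tau>\tau_0$, this makes $\mathbf E\,g(V,W)<\tau$, at an arbitrarily small cost. The new conditional law is feasible for all distributions near $Q$. Hence $J$ is continuous, and so is $\boldsymbol\sigma\mapsto\max_XJ(\boldsymbol\sigma\circ X)$.

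*No mechanism does better.* Let $M_k$ minimise $P(\bar g\le\tau)$. Averaging over permutations of the coordinates, we may take it to be symmetric. We work along a subsequence on which $-\frac1k\ln P(\bar g\le\tau)$ tends to its upper limit.

Fix $\boldsymbol\sigma$ of full support, and inputs $v'$ whose types tend to $\boldsymbol\sigma$. Given $v'$, some joint type $Q_k$ of input and output has probability at least $k^{-O(1)}$. Let $(v',w)$ have this type. Passing to a further subsequence, $Q_k\to\boldsymbol\sigma\circ X$ for a stochastic matrix $X$. With $(V',W)\sim\boldsymbol\sigma\circ X$, symmetry gives $M_k(w|v')\ge e^{-kH(W|V')-o(k)}$.

Let $V\in\mathcal R$ have any conditional law given $(V',W)$. By rounding, choose $v$ with values in the support of $V$, so that the type of $(v,v',w)$ tends to the law of $(V,V',W)$. Privacy gives $M_k(w|v)\ge e^{-\epsilon d(v,v')}M_k(w|v')$. So on input $v$, the joint type of $(v,w)$ has probability at least

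$$\exp\Big(-k\big[H(W|V')-H(W|V)+\epsilon\,\mathbf E\,d(V,V')\big]-o(k)\Big).\tag{10}$$

We use (10) twice. First, probabilities are at most 1, so the bracket is non-negative for every $V$. Let $i\sim h$ and $x_{iw}>0$, and obtain $(V,W)$ from $(V',W)$ by moving a mass $t$ from $(i,w)$ to $(h,w)$. Then $\mathbf E\,d(V,V')=t$. As $\sigma_i,\sigma_h>0$, the right derivative of $H(W|V)$ at $t=0$ is $\ln(x_{iw}/x_{hw})$, which is $+\infty$ if $x_{hw}=0$. This derivative must be at most $\epsilon$. So the columns of $X$ are private.

Second, take $V\in S$ with $\mathbf E\,g(V,W)<\tau$ and with cost arbitrarily close to $J(\boldsymbol\sigma\circ X)$. Multiplying (10) by the prior probability of the type of $v$ gives $P(\bar g\le\tau)\ge e^{-kc(V,V',W)-o(k)}$. The upper limit is thus at most $\max_XJ(\boldsymbol\sigma\circ X)$. Priors of full support are dense, so by continuity it is at most $I^-(\tau)$.

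*The exponent is attained.* Fix $\gamma>0$. For every $\boldsymbol\sigma$ there is a mechanism $X$ with $J(\boldsymbol\sigma\circ X)>I^-(\tau)-\gamma$. After mixing in a little uniform noise, the inequality persists and $X$ is private with a parameter smaller than $\epsilon$. By continuity and compactness, finitely many such mechanisms $X_1,\dots,X_L$ suffice for all $\boldsymbol\sigma$. Choose $0<\eta<\gamma$ so that they are all $(\epsilon-2\eta)$-private.

Define $N$ as follows. Add Laplace noise of scale $2/(\eta k)$ to each entry of the type of the input, and let $\hat{\boldsymbol\sigma}$ be the nearest probability vector. Choose $l$ to maximise $J(\hat{\boldsymbol\sigma}\circ X_l)$, and apply $X_l$ to each coordinate independently. Then $N$ is symmetric, and it is $(\epsilon-\eta)$-private by composition.

Call a pair $(v,w)$ *good* if its type $Q$ has $J(Q)\ge I^-(\tau)-2\gamma$. By Chebyshev's inequality and the uniform continuity of $J$, on every input $N$ produces a good pair with probability at least $1-\rho_k$, where $\rho_k\to0$. Put

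$$F(w|v)=\max\big\{N(w|v')\,e^{-(\epsilon-\eta)\,d(v,v')}\ :\ (v',w)\text{ is good}\big\},$$

with $\max\emptyset=0$. The columns of $F$ are $(\epsilon-\eta)$-private by the triangle inequality. By privacy of $N$ we have $F\le N$, with equality on good pairs. So the rows of $F$ have sums in $[1-\rho_k,1]$. Normalising them adds at most $-\ln(1-\rho_k)$ to the privacy parameter. For large $k$ we obtain an $\epsilon$-private mechanism $M\le2F$.

Consider $(v,w)$ with $v\in S^k$, $\bar g\le\tau$ and $F(w|v)>0$. Let $v'$ attain the maximum, and let $(V,V',W)$ have the type of $(v,v',w)$. Since $(v',w)$ is good, $c(V,V',W)\ge I^-(\tau)-2\gamma$. Since $N$ is symmetric, $N(w|v')\le e^{-kH(W|V')+O(\ln k)}$. Writing $\Delta$ for the diameter of $G$, we get

$$\Big(\prod_j\pi_{v_j}\Big)M(w|v)\ \le\ e^{-kH(V,W)}\ \exp\Big(-k\big[I^-(\tau)-2\gamma-\eta\Delta\big]+O(\ln k)\Big).$$

The factors $e^{-kH(V,W)}$ sum to at most 1 over the pairs of any one type. Hence $P(\bar g\le\tau)\le e^{-k(I^-(\tau)-(2+\Delta)\gamma)+o(k)}$, and $\gamma$ was arbitrary. □

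**Proof of Theorem 6:**

For the path, $\Phi$ is invertible and $\Phi^{-1}$ is tridiagonal, with entries $-\alpha/(1-\alpha^2)$ next to the diagonal. The truncated geometric mechanism is $(\phi_{io}z_o)$, where $\boldsymbol z=\Phi^{-1}\mathbf 1$ is strictly positive. With its best remap it has utility $\hat{\boldsymbol\pi}\boldsymbol z$, and by [3] this equals $\mathcal U(T)$.

Let $\boldsymbol y$ be a certificate of value $\mathcal U(T)$. Applying (2) to the columns of $\Phi$ gives $\boldsymbol y\Phi\ge\hat{\boldsymbol\pi}$. On the other hand, $\boldsymbol y\Phi\boldsymbol z=\boldsymbol y\mathbf 1=\hat{\boldsymbol\pi}\boldsymbol z$. As $\boldsymbol z$ is strictly positive, $\boldsymbol y\Phi=\hat{\boldsymbol\pi}$. So $\boldsymbol y=\hat{\boldsymbol\pi}\Phi^{-1}$ is the only certificate of this value.

Next we show that $\boldsymbol y\le\boldsymbol\pi$. Fix $o$, let $w$ attain the maximum defining $\hat\pi_o$, and put $\mu_i=\pi_i\,g(i,w)$. The vector $\hat{\boldsymbol\pi}-\boldsymbol\mu\Phi$ is non-negative and vanishes at $o$. The off-diagonal entries of $\Phi^{-1}$ are non-positive, so

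$$y_o-\mu_o=\big((\hat{\boldsymbol\pi}-\boldsymbol\mu\Phi)\,\Phi^{-1}\big)_o\le0.$$

Thus $y_o\le\mu_o\le\pi_o$.

If $\hat{\boldsymbol\pi}$ is regular then $\boldsymbol y\ge0$, and Theorem 2 gives the first claim. Otherwise no non-negative certificate has value $\mathcal U(T)$. Then $\mathcal B(T)>\mathcal U(T)$, and Theorem 1 gives the second. □

**Proof of Proposition 3:**

Take an optimal mechanism for $T_n^k$. We may assume that its guesses lie in $\{0,n\}^k$. By averaging, we may also assume that it is invariant under permutations of the coordinates and under the reflection $i\mapsto n-i$ of any one coordinate.

Put $q=\alpha^n/(1+\alpha^n)$, so that $1-q=\mathcal B(T_n)$. If $v,w\in\{0,n\}^k$ differ in $t$ coordinates, write $x_{vw}=c_t\,q^t(1-q)^{k-t}$. Then $c_0$ is the ratio to be bounded, and $c_0\ge1/2$ by the inequalities of Theorem 1. Privacy gives $c_{t+1}\ge c_t$.

Let $R$ be binomial with parameters $k-1$ and $q$. The row $(0,\dots,0)$ sums to 1, so

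$$\mathbf E\big[(1-q)\,c_R+q\,c_{R+1}\big]=1.\tag{11}$$

Now consider the row $(1,0,\dots,0)$. Each of its entries is at most $1/\alpha$ times the corresponding entry of the row $(0,\dots,0)$, and at most $\alpha^{1-n}$ times that of the row $(n,0,\dots,0)$. Using both bounds when $w_1=0$, and the first when $w_1=n$, we obtain

$$\alpha\ \le\ \mathbf E\big[(1-q)\min(c_R,\ \alpha^2c_{R+1})+q\,c_{R+1}\big].$$

Subtracting this from (11) gives

$$1-\alpha\ \ge\ (1-q)\,\mathbf E\,(c_R-\alpha^2c_{R+1})_+\ \ge\ (1-q)\,c_0\ \mathbf E\Big(1-\alpha^2\frac{c_{R+1}}{c_R}\Big)_+.\tag{12}$$

The differences $1/c_t-1/c_{t+1}$ are non-negative and sum to at most 2. Therefore $\mathbf E[1/c_R-1/c_{R+1}]\le2\max_tP(R=t)$, which tends to 0 as $k\to\infty$. Also $\mathbf E\,c_{R+1}\le1/q$ by (11). It follows that

$$\frac{c_{R+1}}{c_R}-1=c_{R+1}\Big(\frac1{c_R}-\frac1{c_{R+1}}\Big)$$

tends to 0 in probability. The last expectation in (12) thus tends to $1-\alpha^2$, and

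$$\limsup_{k\to\infty}c_0\ \le\ \frac{1-\alpha}{(1-q)(1-\alpha^2)}=\frac{1+\alpha^n}{1+\alpha}.\qquad\square$$
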